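# Estimating the Degrees of a Homogeneous Ising Tree Without Learning Its Edges: Exact Asymptotics and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tandon, Tan, and Zhu showed that the asymptotic error probability in learning a homogeneous zero-field Ising tree depends on the tree only through $\zeta=\sum_i\binom{d_i}{2}$, where the $d_i$ are the node degrees. We ask how many samples are needed to estimate $\zeta$ and other statistics of the degrees. For $p$-node trees of bounded degree, $\zeta/p$ can be estimated from a number of samples that does not depend on $p$. We derive the exact asymptotics of its minimax risk, for noiseless and noisy samples. For noiseless samples and degrees up to $(\log p)^2$, we show that each higher degree moment has a sharp threshold at $c_r\log p$ samples, and we determine $c_r$ for every order $r\ge3$ and every edge strength. The constants increase strictly to $1/C$, where $C$ is the capacity of an edge. Below $1/C$, no positive fraction of the edges can be found in the worst case. The threshold for the fraction of leaves is exactly $1/C$.

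## I. Introduction

Trees are among the best understood graphical models. The Chow-Liu algorithm [1] computes their maximum likelihood structure, and Tan, Anandkumar, Tong, and Willsky [2] found its error exponent. For Ising trees on $p$ nodes with fixed edge strengths, the structure can be learned from order $\log p$ samples, whether these are noiseless [3] or noisy [4]. This order is necessary, since $n$ samples contain $np$ bits and there are $p!/2$ labelled chains.

Tandon, Tan, and Zhu [5] considered a learner with the side information that the model is homogeneous and has no external field. For fixed $p$, they showed that the error probability is asymptotic to $\zeta=\sum_i\binom{d_i}{2}$ times a function that does not depend on the tree. They also observed that the side information leaves the error exponent unchanged. The number $\zeta$ thus measures how hard a tree is to learn, but it is itself unknown. Can it be estimated before the tree can be learned? More generally, what do the samples reveal about the degrees while the edges are still hidden?

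We find three kinds of behavior. Let $\theta$ be the crossover probability of an edge, and let $C$ be the capacity of the corresponding binary symmetric channel.

- For trees of bounded degree, a bounded number of samples suffices to estimate $\zeta/p$ to any fixed accuracy. For large $p$, the minimax mean squared error from $n$ noiseless samples is asymptotic to $\frac12(1+(1-2\theta)^4)^{-n}$.
- For each $r\ge3$, the $r$-th degree moment has a sharp threshold at $n=c_r\log p$, with explicit constants $0<c_3<c_4<\cdots\uparrow 1/C$.
- The fraction of leaves has threshold $(\log p)/C$. Counting leaves therefore takes as many samples as learning almost all of the edges.

The side information matters for the first result. If each edge may have one of two known strengths, then estimating $\zeta/p$ can require order $\log p$ samples.

Our estimators use the fact that, under homogeneity, all correlations lie in a known geometric sequence. The distance between two nodes can then be tested almost without bias by polynomial interpolation. Polynomial estimators and moment-matching priors are standard in functional estimation [6], [7]. Our converse combines moment matching with the convolution method of Poisson approximation [8], [9] and with soft covering [10].

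Sec. II states the problem. Sec. III treats $\zeta$, and Sec. IV treats the higher moments. Sec. V covers leaves, edges, and side information. Sec. VI evaluates the thresholds, and Sec. VII lists open questions. The proofs are in the appendices.

## II. Preliminaries and Problem Statement

Let $T$ be a tree on $[p]=\{1,\dots,p\}$ with edge set $\mathcal E_T$, degrees $d_i$, and graph distance $\mathrm{dist}$. Let $\mathcal T(p,\Delta)$ be the set of such trees with maximum degree at most $\Delta$. Put $\mathcal T_p^*:=\mathcal T(p,(\log p)^2)$. This class contains all but a vanishing fraction of labelled trees.

Logarithms are natural, and $U$ denotes the uniform distribution on the relevant cube.

### A. System Model

We use the model of [5], with alphabet $\{\pm1\}$. In a sample $x\in\{\pm1\}^p$, the variable $x_1$ is uniform. The edge products $x_ix_j$, $\{i,j\}\in\mathcal E_T$, are independent of each other and of $x_1$, and each has mean
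$$\rho:=1-2\theta\in(0,1).$$

We observe $n$ independent samples. The $n$ values at node $i$ form its *column* $X_i\in\Omega:=\{\pm1\}^n$. Given $X_i=x$, the column of a neighbor of $i$ has density
$$L(x,y):=\prod_{t=1}^n(1+\rho x_ty_t)$$
with respect to $U$.

In Sec. III only, we allow each observed bit to be flipped independently with probability $q\in[0,1/2)$. Two nodes at distance $d\ge1$ then have observed correlation
$$z_d:=(1-2q)^2\rho^d .$$
The parameters $\theta$ and $q$ are fixed and known.

### B. Problem Statement

We wish to estimate the factorial degree moments and the fraction of leaves,
$$m_r(T):=\frac1p\sum_{i=1}^p d_i(d_i-1)\cdots(d_i-r+1),\qquad \lambda(T):=\frac1p\,|\{i:d_i=1\}|.$$
Note that $\zeta(T)=p\,m_2(T)/2$ is the number of pairs of nodes at distance two. Its minimax risk is
$$\mathcal R(n,p,\Delta):=\inf_{\hat\nu}\ \max_{T\in\mathcal T(p,\Delta)}\mathbb E_T\big(\hat\nu-\zeta(T)/p\big)^2 .$$

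We say that a statistic $F$ has *threshold* $c^*$ if the following hold for $n=\lfloor c\log p\rfloor$ and $p\to\infty$.

- If $c>c^*$, some estimator satisfies $\max_{T\in\mathcal T_p^*}\mathbb P_T(|\hat F-F(T)|>\epsilon)\to0$ for every $\epsilon>0$.
- If $0<c<c^*$, there is an $\epsilon>0$ for which this maximum is at least $1/2-o(1)$ for every estimator.

## III. Exact Asymptotics for Estimating $\zeta$: Noiseless and Noisy Samples

Let $Y_i$ be the observed column at node $i$. Let $p\nu_d$ be the number of unordered pairs at distance $d$, so that $\nu_2=\zeta/p$. For a nonempty set $S\subset[n]$ of samples, define
$$Z_S:=\frac1p\sum_{i<j}\prod_{t\in S}Y_{i,t}Y_{j,t},\qquad\text{so that}\qquad \mathbb E Z_S=\sum_{d\ge1}\nu_d\,z_d^{|S|}.\tag{1}$$
When $p$ is large, the statistics indexed by large sets $S$ are nearly uncorrelated. Hence $n$ samples supply exponentially many measurements of the sequence $(\nu_d)$. A linear combination of them is asymptotically optimal, including the constant.

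**Theorem 1.** *Fix $\Delta\ge3$, $\theta\in(0,1/2)$, and $q\in[0,1/2)$. As $n\to\infty$, both $\liminf_{p\to\infty}\mathcal R(n,p,\Delta)$ and $\limsup_{p\to\infty}\mathcal R(n,p,\Delta)$ equal*
$$\frac{1+o(1)}{2}\,\Big(1+(1-2q)^4(1-2\theta)^4\Big)^{-n}.$$

*Proof:* See Appendix A. ∎

The risk is nonincreasing in $n$, and it tends to zero for each fixed $p$ because the tree can then be learned [5]. Thm. 1 therefore gives
$$\lim_{n\to\infty}\ \sup_p\ \mathcal R(n,p,\Delta)=0 .$$

### Comparison with related work

Estimating $\zeta$ by first learning the tree [3]–[5] takes order $\log p$ samples. The closest analogue of Thm. 1 that we know concerns unlabelled databases, where correlation can be detected in regimes in which the rows cannot be aligned [11], [12]. In those works, as in structure detection for ferromagnets [13], the null hypothesis is independence. Here every candidate is a spanning tree, and the pairs at distance two must be separated from unknown numbers of pairs at larger distances. Kong and Valiant [14] showed, in a similar spirit, that the spectrum of a covariance matrix can be estimated from fewer samples than the matrix itself.

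## IV. Sharp Thresholds for Higher Degree Moments

For $\beta\ge0$, define
$$\Phi(\beta):=\log\frac{(1+\rho)^{1+\beta}+(1-\rho)^{1+\beta}}{2}.$$
This function is strictly convex, with $\Phi(0)=0$ and $\Phi'<\log(1+\rho)$. Its slope at zero is the capacity
$$C:=\Phi'(0)=\log2+\theta\log\theta+(1-\theta)\log(1-\theta).$$

One sample at $r$ neighbors of a common node has density
$$\Lambda_r(y):=\frac12\prod_{a=1}^r(1+\rho y_a)+\frac12\prod_{a=1}^r(1-\rho y_a)$$
with respect to $U$. Put $\Psi_r(\beta):=\log\mathbb E_U\Lambda_r^{1+\beta}$. For $r\ge3$, define
$$A_r:=\min_{1/r<\beta\le1}\frac{r\,\Phi(\beta)}{r\beta-1},\qquad B_r:=\frac{\Psi_r(1)}{r-2}=\frac1{r-2}\log\frac{(1+\rho^2)^r+(1-\rho^2)^r}{2},\tag{2}$$
and
$$R_r:=\begin{cases}A_r,&\text{if }A_r\le\log(1+\rho),\\ \max\{A_r,B_r\},&\text{otherwise.}\end{cases}\tag{3}$$

The two rates correspond to two ways of counting stars. The rate $A_r$ is attained by looking for a center together with $r$ neighbors. The rate $B_r$, when it is relevant, is attained by looking only for the $r$ neighbors.

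**Lemma 1.** *Let $r\ge3$.*

*(a) The minimum in (2) is attained at a unique $\beta_r$. If $\beta_r<1$, then $A_r=\Phi'(\beta_r)$.*

*(b) We have $r\Phi(\beta_r)\le(r\beta_r-1)R_r$ and $\Psi_r(\beta_r)\le((r-1)\beta_r-1)R_r$.*

*(c) The sequence $R_r$ decreases strictly to $C$.*

*Proof:* See Appendix B. ∎

The next two propositions give matching achievability and converse statements, for $n=\lfloor c\log p\rfloor$.

**Proposition 1.** *Suppose that $r\ge3$ and $c>1/R_r$, or that $r=2$ and $c>0$. Then an estimator using $p^{r+1+o(1)}$ arithmetic operations satisfies*
$$\max_{T\in\mathcal T_p^*}\mathbb E_T(\hat m_r-m_r(T))^2\to0.$$

*Proof:* See Appendix C. ∎

**Proposition 2.** *Suppose that $r\ge3$ and $0<c<1/R_r$. There are two sequences of priors on $p$-node trees with the following properties.*

1. *Each prior gives $\mathcal T_p^*$ probability $1-o(1)$.*
2. *Each of $m_r$ and $\lambda$ converges in probability to different constants under the two priors.*
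3. *The total variation distance between the two laws of the data tends to zero.*

*Proof:* See Appendix D. ∎

**Theorem 2.** *For every $\theta\in(0,1/2)$, the threshold of $m_2$ is $c_2=0$, and the threshold of $m_r$ for $r\ge3$ is*
$$c_r=1/R_r .$$
*In particular, $0<c_3<c_4<\cdots$ and $c_r\to1/C$.*

*Proof:* Prop. 1 gives achievability. For the converse, let $\epsilon$ be one third of the gap between the two limits in Prop. 2. An $\epsilon$-accurate estimate identifies the prior, so the two failure probabilities sum to at least $1-o(1)$. The last assertion is Lem. 1(c). ∎

## V. Leaves, Edges, and the Role of Side Information

### A. Leaves and Edges

The limit $1/C$ is the point at which edges become visible. The following proposition adapts the channel coding theorem and its strong converse. Thresholds of this kind are known for database alignment [15] and for hidden graphs with independent edge weights [16].

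**Proposition 3.** *Let $n=\lfloor c\log p\rfloor$.*

*(a) If $c>1/C$, some estimator satisfies $\max_{T\in\mathcal T_p^*}\mathbb E_T|\hat{\mathcal E}\,\triangle\,\mathcal E_T|=o(p)$.*

*(b) If $0<c<1/C$, every estimator with $|\hat{\mathcal E}|\le p$ satisfies $\min_{T\in\mathcal T_p^*}\mathbb E_T|\hat{\mathcal E}\cap\mathcal E_T|=o(p)$.*

*Proof:* See Appendix E. ∎

Since $c_r<1/C$, every fixed degree moment can be estimated in a regime where (b) applies. This is not so for the number of leaves.

**Theorem 3.** *For every $\theta\in(0,1/2)$, the threshold of $\lambda$ is $1/C$.*

*Proof:* For $c>1/C$, count the nodes of degree one in the graph of Prop. 3(a). Each wrong or missing edge affects only two nodes. For $c<1/C$, Lem. 1(c) provides an $r$ with $c<1/R_r$. Apply Prop. 2 as in the proof of Thm. 2. ∎

Thm. 3 relies on the degrees not being bounded by a constant. For fixed $\Delta\ge3$, the degree distribution is an affine function of $m_1,\dots,m_{\Delta-1}$. It can therefore be estimated for every $c>c_{\Delta-1}$, and from a bounded number of samples when $\Delta=3$.

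### B. The Role of Side Information

Thm. 1 fails under a mild relaxation of homogeneity.

**Proposition 4.** *Let $T\in\mathcal T(p,7)$, and let each edge product have mean $\rho$ or $\rho^2$, with the assignment unknown. There is an $\epsilon>0$ such that, if $n\le(\log p)/25$, every estimator of $\zeta/p$ errs by more than $\epsilon$ with worst-case probability at least $1/2-o(1)$.*

*Proof:* See Appendix F. ∎

Order $\log p$ samples suffice to learn such a tree [3]. Homogeneity thus lowers the sample complexity of estimating $\zeta/p$ from order $\log p$ to a constant.

### C. Comparison with related work

Neykov and Liu [17] proved lower bounds of order $\log p$ for testing connectivity, cycles, and clique size in Ising models. Their hard instances differ in a single edge, whereas the trees in Prop. 2 differ in a positive fraction of their edges. Burova, Calvillo, Lugosi, and Zwiernik [18] test and estimate the number of leaves and other properties of a tree. They count queries to an exact covariance oracle and do not analyze sample complexity. We know of no earlier sharp sample threshold for a degree statistic of an Ising tree.

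## VI. Numerical Results

The table evaluates the noiseless exponent of Thm. 1 and the thresholds of Thms. 2 and 3. In these examples $\beta_r=1$, so that $A_r=\frac r{r-1}\log(1+\rho^2)$. A dagger marks the cases in which $R_r=B_r$, where it is better to ignore the center of the star.

| $\theta$ | $\log(1+\rho^4)$ | $c_3$ | $c_4$ | $1/C$ |
|---|---|---|---|---|
| 0.05 | 0.504 | 0.92† | 1.19† | 2.02 |
| 0.10 | 0.343 | 1.25† | 1.52 | 2.72 |
| 0.20 | 0.122 | 2.17 | 2.44 | 5.19 |

The product $c_rC$ compares the cost of the $r$-th moment with the cost of learning almost all edges. We have $\Phi(\beta)/C\to\beta(1+\beta)$ as $\theta\to1/2$, and $\Phi(\beta)\to\beta\log2$ as $\theta\to0$. Substituting in (2) and (3) gives
$$\lim_{\theta\to1/2}c_rC=\frac{\sqrt{r+1}-1}{\sqrt{r+1}+1},\qquad \lim_{\theta\to0}c_rC=\frac{r-2}{r-1}.$$
For weak edges, the third moment needs one third of the samples that the edges need.

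## VII. Reflections

The statistic that governs the error probability in [5] is the only nontrivial degree moment with threshold zero. Each higher moment has its own positive threshold, and these accumulate at the point where the edges and the leaf count become learnable together.

Three questions remain open. First, the priors of Prop. 2 have unbounded degrees, so for a fixed degree bound we have shown only that $c_r$ is achievable. Second, Thms. 2 and 3 concern noiseless samples, and we do not know the thresholds in noise. Third, the filter of Appendix C applies to any fixed subtree, and it would be interesting to find the thresholds for subtrees other than stars.

## Appendix A: Proof of Theorem 1

### Upper bound

Let $\mathcal S:=\{S\subset[n]:|S|\ge\sqrt n\}$. Take $n$ so large that $\Delta\rho^{\sqrt n}\le1/2$, and put $\gamma:=(1-\Delta\rho^{\sqrt n})^{-1}$.

*Covariances.* Consider the term of $Z_S$ indexed by $\{i,j\}$ and the term of $Z_{S'}$ indexed by $\{i',j'\}$, where $S,S'\in\mathcal S$. If the paths joining the two pairs are vertex-disjoint, the terms are independent.

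Otherwise the paths meet in a subpath with ends $u\le v$, possibly equal. Name the endpoints so that $i,i'$ lie on the side of $u$. By independence of the edge products, the joint moment and the product of the means both lie between $0$ and
$$\rho^{|S|(\mathrm{dist}(i,u)+\mathrm{dist}(j,v))+|S'|(\mathrm{dist}(i',u)+\mathrm{dist}(j',v))+|S\triangle S'|\,\mathrm{dist}(u,v)}.$$
The noise contributes only factors in $[0,1]$. Summing over each of $i,j,i',j'$ costs a factor of at most $\gamma$. Hence
$$|\mathrm{Cov}(Z_S,Z_{S'})|\le\frac{\gamma^4}{p^2}\sum_{u\le v}\rho^{|S\triangle S'|\,\mathrm{dist}(u,v)} .$$

For $S=S'$, the right side tends to $\gamma^4/2$. For $S\ne S'$, it is at most $\gamma^4(\Delta^{\ell+1}/p+\rho^\ell)$ for every $\ell$, so it tends to zero uniformly in $T$. Thus, for every $w\in\mathbb R^{\mathcal S}$,
$$\limsup_{p\to\infty}\ \max_T\ \mathrm{Var}\Big(\sum_{S\in\mathcal S}w_SZ_S\Big)\le\frac{\gamma^4}{2}\|w\|^2.\tag{4}$$

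*Weights.* Let $g_d:=(z_d^{|S|})_{S\in\mathcal S}$ and $\Gamma_{de}:=\langle g_d,g_e\rangle/(\|g_d\|\|g_e\|)$. For fixed $d,e$, the binomial law of large numbers gives
$$\langle g_d,g_e\rangle=(1+o(1))(1+z_dz_e)^n\qquad(n\to\infty).$$
Therefore $\Gamma_{de}\to0$ for $d\ne e$. Moreover $\Gamma_{2d}=O(\kappa^n)$ for each $d\ne2$, where
$$\kappa:=\sup_{d\ne2}\frac{1+z_2z_d}{\sqrt{(1+z_2^2)(1+z_d^2)}}<1 .$$

Fix $D\ge2$ with $\kappa\sqrt{1+z_{D+1}^2}<1$. Let $\Gamma=(\Gamma_{de})_{d,e\le D}$, let $\mathbf e_2$ be the second unit vector, and set
$$b:=\Gamma^{-1}\mathbf e_2,\qquad w:=\sum_{e=1}^D\frac{b_e\,g_e}{\|g_e\|\|g_2\|}.$$
Since $\Gamma\to I$, we have $b-\mathbf e_2=\Gamma^{-1}(\mathbf e_2-\Gamma\mathbf e_2)=O(\kappa^n)$. Also $\langle w,g_d\rangle=\mathbf 1\{d=2\}$ for $d\le D$, and
$$\|w\|^2=b_2/\|g_2\|^2=(1+o(1))(1+z_2^2)^{-n}.\tag{5}$$

*Bias.* By (1), the estimator $\sum_Sw_SZ_S$ of $\nu_2$ has bias $\langle w,\sum_{d>D}\nu_dg_d\rangle$. Since $\nu_d\le\Delta^d$, we have $0\le\sum_{d>D}\nu_dg_d\le2\Delta^{D+1}g_{D+1}$ in every coordinate. The absolute bias is therefore at most
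$$2\Delta^{D+1}\frac{\|g_{D+1}\|}{\|g_2\|}\sum_{e\le D}|b_e|\,\Gamma_{e,D+1}=O\Big(\frac{\kappa^n\|g_{D+1}\|}{\|g_2\|}\Big)=o\Big(\frac1{\|g_2\|}\Big),$$
uniformly in $p$ and $T$. Together with (4), (5), and $\gamma\to1$, this proves the upper bound.

### Lower bound

For $\tau\in[1/8,1/4]$, take a chain on $p-\lfloor\tau p\rfloor$ nodes and attach one leaf to each of its first $\lfloor\tau p\rfloor$ nodes. The maximum degree is $3$. As $p\to\infty$,
$$\nu_1\to1,\qquad \nu_2=1+\tau+O(1/p),\qquad \nu_d\to1+2\tau\quad(d\ge3).$$
Label the nodes uniformly at random. The histogram $N\in\mathbb Z^\Omega$ of the observed columns is then sufficient for $\tau$. It is equivalent to the vector of sums $M_S:=\sum_i\prod_{t\in S}Y_{i,t}$, $S\neq\emptyset$.

*Weak limit.* Fix $n$. Along each of the two sections of the chain, the hidden and observed columns form an ergodic finite Markov chain. The sections are independent given the hidden column at their junction. By the central limit theorem for such chains, $(M_S/\sqrt p)_S$ converges weakly to a centered Gaussian vector.

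Its coordinates are independent, because negating a sample in $S\triangle S'$ shows that $\mathbb E M_SM_{S'}=0$ for $S\ne S'$. By (1), a coordinate with $|S|=k$ has variance
$$\sigma_k^2(\tau)=1+2z_1^k+2(1+\tau)z_2^k+2(1+2\tau)\sum_{d\ge3}z_d^k .$$

*Convergence in total variation.* Drop one coordinate of $N$ and add independent uniform variables on $(-\frac12,\frac12)$ to the others. Center the result and divide by $\sqrt p$ to obtain $V_p$. This vector determines $N$.

With probability $(1-\rho)^n$, independently for each attached leaf, its column is a fresh uniform vector. Given the set of these leaves, their histogram is multinomial and independent of the other columns. Their number divided by $p$ tends in probability to $\tau(1-\rho)^n>0$.

By the multinomial local limit theorem, $V_p$ is within $o(1)$ in total variation of $V_p'+G$, where $G$ is a fixed nondegenerate Gaussian vector independent of $V_p'$. Since $V_p$ converges weakly, so does $V'_p$, by characteristic functions. The densities of $V'_p+G$ then converge pointwise. By Scheffé's lemma, $V_p$ converges in total variation.

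*Bayes risk.* Give $\tau$ a fixed smooth prior that vanishes at the endpoints and has finite Fisher information $\mathcal I_0$. Estimators of $\nu_2$ may be clipped to $[1,2]$, so the loss is bounded. By dominated convergence, the Bayes risk tends to the Bayes risk for estimating $\tau$ in the Gaussian experiment.

The Fisher information of that experiment is, uniformly in $\tau$,
$$\mathcal I_n(\tau)=\sum_{k=1}^n\binom nk\frac{(\partial_\tau\sigma_k^2)^2}{2\sigma_k^4}=\sum_{k=1}^n\binom nk2z_2^{2k}\big(1+O(\rho^k)\big)=(2+o(1))(1+z_2^2)^n .$$
The van Trees inequality [19] states that the Bayes mean squared error is at least $1/(\mathbb E\,\mathcal I_n(\tau)+\mathcal I_0)$. This proves the lower bound. ∎

## Appendix B: Proof of Lemma 1

*(a)* The ratio in (2) tends to infinity as $\beta\downarrow1/r$. Its derivative has the sign of
$$D_r(\beta):=(r\beta-1)\Phi'(\beta)-r\Phi(\beta).\tag{6}$$
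Since $D_r'=(r\beta-1)\Phi''>0$, the minimizer is unique. We have $D_r(\beta_r)\le0$, with equality if $\beta_r<1$. This gives (a).

*(b)* Write $\beta=\beta_r$. The first inequality holds because $A_r\le R_r$.

If $A_r>\log(1+\rho)$, then (a) and $\Phi'<\log(1+\rho)$ force $\beta=1$. The second inequality then reads $B_r\le R_r$, which holds by (3).

Now suppose that $A_r\le\log(1+\rho)$. Write $\rho=\tanh h$, so that
$$\Phi(\beta)=\log\cosh((1+\beta)h)-(1+\beta)\log\cosh h.$$
Let $\Lambda_\pm:=\prod_a(1\pm\rho y_a)$, and let $Q$ have density $e^{-r\Phi(\beta)}\Lambda_+^{1+\beta}$ with respect to $U$. Then $\mathbb E_Q[\Lambda_-/\Lambda_+]=e^{-rs}$, where
$$s:=\log\frac{\cosh((1+\beta)h)}{\cosh((1-\beta)h)}=\int_{(1-\beta)h}^{(1+\beta)h}\tanh u\,du\ \ge\ \frac32\beta h\rho .\tag{7}$$
The last step uses $\tanh u\ge\rho\min\{1,u/h\}$.

By the symmetry $y\mapsto-y$ and Jensen's inequality,
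$$e^{\Psi_r(\beta)}=\mathbb E_U[\Lambda_+\Lambda_r^\beta]=e^{r\Phi(\beta)}\,\mathbb E_Q\Big(\frac{1+\Lambda_-/\Lambda_+}{2}\Big)^{\beta}\le e^{r\Phi(\beta)-\beta\psi(rs)},$$
where $\psi(u):=\log\frac2{1+e^{-u}}$. Since $r\Phi(\beta)=(r\beta-1)A_r$, it suffices to show that $\psi(rs)\ge A_r$.

The function $\psi$ is increasing and concave, with $\psi(0)=0$ and $\psi(2h)=\log(1+\rho)$. If $rs\ge2h$, we are done. Otherwise, (7) and $\log(1+\rho)\ge\rho\log2$ give
$$\psi(rs)\ge\frac{rs}{2h}\log(1+\rho)\ge\frac{3\log2}{4}\,r\beta\rho^2>\frac{r\beta\rho^2}{2}.$$

It remains to check that $A_r/r\le\beta\rho^2/2$. If $\beta=1$, then $A_r/r=\log(1+\rho^2)/(r-1)\le\rho^2/2$. If $\beta<1$, then by (a),
$$\frac{A_r}{r}=\beta\Phi'(\beta)-\Phi(\beta)=\int_0^\beta u\,\Phi''(u)\,du\le\frac{\beta^2\rho^2}{2},$$
because $\Phi''(u)=h^2/\cosh^2((1+u)h)\le\sinh^2h/\cosh^2h=\rho^2$.

*(c)* By (2), $A_r$ decreases strictly to $\inf_{0<\beta\le1}\Phi(\beta)/\beta=C<\log(1+\rho)$. Thus $R_r=A_r$ for large $r$, and $R_r\to C$.

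Since $A_{r+1}<R_r$, it remains to show that $B_{r+1}<R_r$ when $A_{r+1}>\log(1+\rho)$. In that case $R_r=\max\{A_r,B_r\}$ and $A_r>\log(1+\rho^2)$. Hence
$$(r-1)B_{r+1}\le(r-2)B_r+\log(1+\rho^2)<(r-1)R_r .\qquad∎$$

## Appendix C: Proof of Proposition 1

Put $k:=\lceil(\log p)^{2/3}\rceil$. Call a quantity *negligible* if it is $O(p^{-a})$ for every fixed $a$. We use the following facts, which hold uniformly over $T\in\mathcal T_p^*$.

- A ball of radius $O(k)$ contains $p^{o(1)}$ nodes.
- $e^{O(k)}=p^{o(1)}$, and $\rho^{k^2}$ is negligible.
- $(1+\rho^k)^n\le2$ for large $p$.

### The estimator

A tuple $v=(v_1,\dots,v_\ell)$ of distinct nodes *matches* a pattern $(\delta_{ab})$ if $\mathrm{dist}(v_a,v_b)=\delta_{ab}$ for all $a<b$. We use two patterns.

- Pattern A has $\ell=r+1$, with $\delta_{1b}=1$ for all $b$ and all other distances equal to $2$.
- Pattern B has $\ell=r$, with all distances equal to $2$.

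Nodes at pairwise distance two in a tree have a unique common neighbor. Hence exactly $p\,m_r$ tuples match either pattern.

For $\delta\in\{1,2\}$, consider the polynomial
$$f_\delta(z):=\Big(\frac z{\rho^\delta}\Big)^k\prod_{1\le d\le k,\ d\ne\delta}\frac{z-\rho^d}{\rho^\delta-\rho^d},$$
which is a product of $2k-1$ linear factors. Reserve a separate block of $2k-1$ samples for each pair $a<b$. Define $F_{ab}(v)$ by replacing $z$ in the $t$-th factor of $f_{\delta_{ab}}$ with the product $x_{v_a}x_{v_b}$ from the $t$-th sample of that block.

The denominators are at least $\rho^2(1-\rho)$ in absolute value, so $|F_{ab}(v)|\le e^{O(k)}$. Let $P_{ab}(v)$ be the edge set of the path from $v_a$ to $v_b$. Then
$$\mathbb E F_{ab}(v)=f_{\delta_{ab}}\big(\rho^{|P_{ab}(v)|}\big).$$
This mean equals $\mathbf 1\{|P_{ab}(v)|=\delta_{ab}\}$ if $|P_{ab}(v)|\le k$, and it is negligible otherwise. The first $k$ factors also give
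$$|\mathbb E\,F_{ab}(v)F_{ab}(v')|\le e^{O(k)}\rho^{\,k\,|P_{ab}(v)\triangle P_{ab}(v')|}.\tag{8}$$
Define the *filter* $F(v):=\prod_{a<b}F_{ab}(v)$. It uses $o(\log p)$ samples.

Next, take $n':=\lfloor(\log p)/R'\rfloor$ further samples, where $R'>1/c$ will be chosen below. Let $\varphi(v)$ be a fixed function of the products $x_{v_a}x_{v_b}$ in these samples. We require that $0\le\varphi\le p^{O(1)}$ and that $\mathbb E\varphi(v)=1$ whenever $v$ matches. The estimator is
$$\hat m_r:=\frac1p\sum_vF(v)\varphi(v).$$

**Lemma 2.** *We have $\mathbb E(\hat m_r-m_r)^2\le p^{-2+o(1)}\sum_v\mathbb E\varphi(v)^2+o(1)$.*

*Proof:* Up to a negligible error, $\mathbb EF(v)$ is the indicator that $v$ matches. The bias is therefore negligible.

Call $v$ and $v'$ *close* if each entry of either tuple is within distance $4k$ of some entry of the other. Each tuple is close to $p^{o(1)}$ tuples. Since $|F|\le p^{o(1)}$, the close pairs contribute at most $p^{-2+o(1)}\sum_v\mathbb E\varphi(v)^2$ to the variance. We show that every other pair has negligible covariance.

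Suppose that $|P_{ab}(v)\triangle P_{ab}(v')|>2k$ for some $a,b$. The joint moment is negligible by (8). One of the two paths is longer than $k$, so the product of the means is negligible too.

Suppose instead that the subtrees spanned by $v$ and $v'$ are edge-disjoint. Then the two terms are independent.

In the remaining case, all the symmetric differences have size at most $2k$, and the spanned subtrees meet. Fix $a$.

- If $P_{ab}(v)$ and $P_{ab}(v')$ share an edge for some $b$, then $v_a$ is joined to $v'_a$ or $v'_b$ by a path inside their symmetric difference. This path has length at most $2k$.
- Otherwise, all the paths $P_{ab}(v)$ and $P_{ab}(v')$, $b\ne a$, have length at most $2k$. The spanned subtrees then lie within distance $2k$ of $v_a$ and $v'_a$, respectively. Since they meet, $\mathrm{dist}(v_a,v'_a)\le4k$.

The same holds with $v$ and $v'$ exchanged, so the tuples are close. ∎

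To bound the sum in Lem. 2, root $T$ at $v_1$ and expose the other entries of $v$ in order of nondecreasing depth. For $2\le j\le\ell$, let $s_j$ be the distance from the $j$-th exposed node to the subtree spanned by the earlier ones. The ordering ensures that $s_j\ge1$. Given all samples on that subtree, the values at the new node are independent across samples, with means $\pm\rho^{s_j}$.

**Lemma 3.** *For every nonincreasing $f\ge0$,*
$$\sum_v\prod_{j=2}^\ell f(s_j)\le p^{1+o(1)}\big(f(1)+pf(k)\big)^{\ell-1}.$$

*Proof:* There are $p$ roots and at most $(\ell-1)!$ exposure orders. Suppose that $s_j\le k$. The point of attachment lies on the path from the root to an earlier node, and that node is no deeper than the new one. The new node is therefore within distance $2k$ of an earlier node, which leaves $p^{o(1)}$ choices, each of weight at most $f(1)$. There are at most $p$ other choices, each of weight at most $f(k)$. ∎

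### The case $r\ge3$ and $1/c<A_r$

Use Pattern A. For $\beta\in(1/r,\beta_r)$, consider the law on $\{\pm1\}$ proportional to $(1+\rho y)^{1+\beta}$. Let $u\in(\rho,1)$ be its mean. Its relative entropies with respect to the laws of mean $0$ and mean $\rho$ are
$$I=(1+\beta)\Phi'(\beta)-\Phi(\beta),\qquad J=\beta\Phi'(\beta)-\Phi(\beta).$$

Let $\pi(z)$ be the probability that the average of $n'$ independent signs of mean $z$ is at least $u$. Cramér's theorem gives $\pi(0)=e^{-n'I+o(n')}$ and $\pi(\rho)=e^{-n'J+o(n')}$. Set $\varphi(v)=\pi(\rho)^{-r}$ if the empirical correlation of $v_1$ with every other entry is at least $u$, and set $\varphi(v)=0$ otherwise. Then $\mathbb E\varphi(v)=1$ for matching tuples.

Exposing the entries in turn gives $\mathbb E\varphi(v)^2\le\pi(\rho)^{-2r}\prod_j\pi(\rho^{s_j})$. Also $\pi(\rho^k)\le(1+\rho^k)^{n'}\pi(0)\le2\pi(0)$. By Lems. 2 and 3, the mean squared error is at most $o(1)$ plus
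$$p^{-1+o(1)}\frac{(\pi(\rho)+p\,\pi(0))^r}{\pi(\rho)^{2r}}=\exp\Big(n'\max\{rJ-R',\ (r-1)R'-r(I-2J)\}+o(n')\Big).$$
It suffices to choose $\beta$ and $R'$ with
$$\max\{1/c,\ rJ\}<R'<\frac{r}{r-1}(I-2J).\tag{9}$$

By (6), $(I-2J)-(r-1)J=-D_r(\beta)>0$, so the right side of (9) exceeds $rJ$. By Lem. 1(a), as $\beta\uparrow\beta_r$,
$$I-2J=\Phi(\beta)+(1-\beta)\Phi'(\beta)\longrightarrow(1-1/r)A_r .$$
The right side of (9) thus tends to $A_r>1/c$, and the choice is possible.

### The remaining cases

Use Pattern B, with
$$\varphi(v):=e^{-n'\Psi_r(1)}\prod_{t}\Lambda_r(X_{v_1,t},\dots,X_{v_r,t}),$$
where the product runs over the $n'$ samples. Since $\Lambda_r$ is even, this depends only on pairwise products. It has mean one for matching tuples, and $\mathbb E_U\varphi^2=e^{-n'\Psi_r(1)}$.

The columns of any tuple have joint density at most $\prod_j(1+\rho^{s_j})^{n'}$ with respect to $U$. If $R'\ge\log(1+\rho)$, then $(1+\rho)^{n'}\le p$. Lems. 2 and 3 then bound the mean squared error by
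$$o(1)+p^{\,r-2-\Psi_r(1)/R'+o(1)}.$$

For $r=2$, this tends to zero for any fixed $R'>\max\{1/c,\log(1+\rho)\}$. For $r\ge3$, the only case left by (3) is $\log(1+\rho)<A_r\le1/c<B_r$, and any $R'\in(1/c,B_r)$ works. ∎

## Appendix D: Proof of Proposition 2

### The priors

For $\tau\in[0,1]$, define
$$G_\tau(s):=\exp(s-1)\,\exp\big((1+s)^r-2^r+\tau(s-1)^r\big).\tag{10}$$
The second exponent vanishes at $s=1$, and its nonconstant coefficients are nonnegative. Thus $G_\tau$ is the generating function of a Poisson variable plus an independent compound Poisson variable. Its mean is $1+r2^{r-1}$.

Let $b:=4+r2^r$ and $M:=\lfloor p/b\rfloor$. Build a tree as follows.

1. The *skeleton* is a chain of $M$ nodes, with one further node, called a *hub*, attached to each.
2. Hub $i$ receives $K_i$ leaves, where the $K_i$ are independent with generating function $G_\tau$.
3. All remaining nodes extend the chain at one end.

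The skeleton has fixed labels. The added leaves take the next labels in uniformly random order, and the extension takes the rest in order. If $2M+\sum_iK_i>p$, use a fixed chain instead. This event has probability $o(1)$. Since $\mathbb E2^{K_i}<\infty$, the tree lies in $\mathcal T_p^*$ with probability $1-o(1)$.

The two priors are $\tau=0$ and $\tau=1$. Near $s=1$, we have $G_1(s)-G_0(s)=(s-1)^r+O((s-1)^{r+1})$. The factorial moments of $K_i$ therefore agree below order $r$ and differ by $r!$ at order $r$. Hub $i$ has degree $1+K_i$. By the law of large numbers, the limits of $m_r$ differ by $r!/b$.

A hub is a leaf exactly when $K_i=0$. The limits of $\lambda$ therefore differ by $(G_1(0)-G_0(0))/b\ne0$.

### Reduction to a multilinear form

Let $N$ be the histogram of the columns of the added leaves. The data can be generated from $N$ and the skeleton columns without knowing $\tau$. It suffices to compare the conditional laws $P_\tau$ of $N$ given the skeleton columns.

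We work with finite signed measures on $\mathbb N^\Omega$, multiplied by convolution. The unit $1$ is the point mass at the empty histogram, and $\|\cdot\|$ is the $\ell^1$ norm. Multiplication by a probability measure does not increase this norm.

Let $\delta_y$ be the point mass at the histogram consisting of the single point $y$. Let $x_i$ be the column of hub $i$, and put $W_i:=\sum_y2^{-n}L(x_i,y)\delta_y$. Then
$$P_\tau=\prod_iG_\tau(W_i),\qquad \frac{d}{d\tau}P_\tau=P_\tau\sum_i(W_i-1)^r.\tag{11}$$

Split the hubs into residue classes modulo $g:=\lceil(\log p)^2\rceil$. The columns in one class have joint density at most $(1+\rho^g)^{nM}\le2$ with respect to independent uniform columns. Within a class, we may therefore assume independence at the cost of a factor $2$ in any nonnegative expectation.

Put $M':=\lfloor M/g\rfloor$ and $\mu:=M'/(4r)=p^{1-o(1)}$. We claim that
$$\mathcal G:=\Big\{\sum_iL(x_i,y)\ge r\mu\ \text{ for all }y\in\Omega\Big\}\quad\text{has probability }1-o(1).\tag{12}$$

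This is the soft covering argument [10]. By Lem. 1(c), we can choose $C'$ with $C<C'<1/c$. For uniform $x$, the variable $L(x,y)\mathbf 1\{L(x,y)\le e^{nC'}\}$ has mean tending to one, by the law of large numbers. For $M'$ independent copies, the Chernoff bound shows that the sum is below $M'/4$ with probability at most $\exp(-M'e^{-nC'}/16)$. Here $M'e^{-nC'}$ grows like a positive power of $p$. A union bound over the $2^n=p^{O(1)}$ values of $y$ proves (12).

Let $\Pi$ be the law of a histogram with independent Poisson coordinates of mean $\mu2^{-n}$. The first factor in (10) contributes to $N$ a Poisson histogram with means $2^{-n}\sum_iL(x_i,y)$. On $\mathcal G$, the measure $P_\tau$ is therefore $\Pi^r$ times a probability measure. Integrating (11) gives
$$\|P_1-P_0\|\le\Big\|\sum_i\big(\Pi(W_i-1)\big)^r\Big\|\qquad\text{on }\mathcal G.$$

The measure $\Pi\delta_y$ has density $N_y/(\mu2^{-n})$ with respect to $\Pi$. Hence $\Pi(W_i-1)$ has density
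$$H_i(N):=\frac1\mu\sum_y(N_y-\mu2^{-n})L(x_i,y).$$
A convolution is the image of a product measure under addition, and taking images does not increase the norm. So, with $N^{(1)},\dots,N^{(r)}$ independent of law $\Pi$,
$$\|P_1-P_0\|\le\mathbb E\Big|\sum_i\prod_{a=1}^rH_i(N^{(a)})\Big|\qquad\text{on }\mathcal G.\tag{13}$$

### Bounding the form

Let $\beta=\beta_r$. The von Bahr-Esseen inequality [20] states that independent centered variables satisfy $\mathbb E|\sum_j\xi_j|^{1+\beta}\le2\sum_j\mathbb E|\xi_j|^{1+\beta}$ for $0\le\beta\le1$. Hölder's inequality between the first and second moments gives $\mathbb E|N_y-\mathbb EN_y|^{1+\beta}\le2\,\mathbb EN_y$. Thus, for every $f:\Omega\to\mathbb R$,
$$\mathbb E\Big|\frac1\mu\sum_y(N_y-\mu2^{-n})f(y)\Big|^{1+\beta}\le4\mu^{-\beta}\,\mathbb E_U|f|^{1+\beta}.$$

Restrict the sum in (13) to one residue class, with independent uniform $x_i$. Apply the last bound to $N^{(1)},\dots,N^{(r)}$ in turn. The $(1+\beta)$-th absolute moment of the restricted sum is at most
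$$4^r\mu^{-r\beta}\,\mathbb E\Big(\sum_i\xi_i\Big)^{1+\beta},\qquad \xi_i:=\prod_{a=1}^rL(x_i,y_a),\tag{14}$$
where $y=(y_1,\dots,y_r)$ is uniform on $\Omega^r$.

Given $y$, the $\xi_i$ are independent and identically distributed. Use $(\sum_j\xi_j)^\beta\le\xi_i^\beta+(\sum_{j\ne i}\xi_j)^\beta$ and Jensen's inequality to get
$$\mathbb E\Big[\Big(\sum_i\xi_i\Big)^{1+\beta}\,\Big|\,y\Big]\le p\,\mathbb E[\xi_1^{1+\beta}\mid y]+\big(p\,\mathbb E[\xi_1\mid y]\big)^{1+\beta}.$$
The average of the right side over $y$ is $p\,e^{nr\Phi(\beta)}+p^{1+\beta}e^{n\Psi_r(\beta)}$. Hence (14) is at most
$$p^{\,cr\Phi(\beta)-(r\beta-1)+o(1)}+p^{\,c\Psi_r(\beta)-((r-1)\beta-1)+o(1)}.$$

Both $\Phi(\beta)$ and $\Psi_r(\beta)$ are positive, and $c<1/R_r$. By Lem. 1(b), both exponents have negative limits. There are only $g=p^{o(1)}$ classes, so the right side of (13) has expectation $o(1)$. Together with (12), this proves the proposition. ∎

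## Appendix E: Proof of Proposition 3

*(a)* Let $I(u)$ be the relative entropy of a sign of mean $u$ with respect to a uniform sign, so that $I(\rho)=C$. Choose $u\in(\rho^2,\rho)$ with $cI(u)>1$. Declare a pair to be an edge if its empirical correlation is at least $u$.

Take $k$ as in Appendix C. There are $p^{1+o(1)}$ pairs at distance at most $k$. By Hoeffding's inequality, each is misclassified with probability at most $e^{-an}$, for some fixed $a>0$. Each remaining pair is accepted with probability at most $(1+\rho^k)^ne^{-nI(u)}$. The expected number of errors is at most
$$p^{1+o(1)}e^{-an}+2p^2e^{-nI(u)}=o(p).$$

*(b)* Let each node $i\ge2$ choose a parent $\mathrm{pa}(i)$ uniformly from $[i-1]$, independently. The number of children of a node is a sum of independent Bernoulli variables with total mean at most $1+\log p$. Hence $T\in\mathcal T_p^*$ with probability $1-o(1)$.

The likelihood factorizes over the nodes, so
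$$\mathbb P(\mathrm{pa}(i)=j\mid X_1,\dots,X_p)=\frac{L(X_j,X_i)}{S_i},\qquad S_i:=\sum_{j<i}L(X_j,X_i).$$

Choose $\epsilon>0$ with $c(C+3\epsilon)<1$. Call a pair $j<i$ *typical* if
$$i-1\ge pe^{-n\epsilon},\qquad S_i\ge(i-1)e^{-n\epsilon},\qquad L(X_j,X_i)\le e^{n(C+\epsilon)}.$$

The first condition excludes $o(p)$ values of $i$. Given the earlier columns, $X_i$ has density $S_i/(i-1)$ with respect to $U$, so the second fails with probability at most $e^{-n\epsilon}$. For a true edge, the third fails with probability $o(1)$, by the law of large numbers. Thus the expected number of atypical true edges is $o(p)$.

Each typical pair has posterior probability at most $e^{n(C+3\epsilon)}/p=o(1)$ of being an edge. An estimator that lists at most $p$ pairs therefore finds $o(p)$ true edges on average under this prior. ∎

## Appendix F: Proof of Proposition 4

We may take $n=\lfloor(\log p)/25\rfloor$. Use the skeleton, the chain extension, and the notation of Appendix D, with $r=3$. Consider three branches that can be attached to a hub:

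- $\mathsf A$, a leaf whose edge has correlation $\rho$;
- $\mathsf B$, a leaf whose edge has correlation $\rho^2$;
- $\mathsf P$, a chain of two nodes, with both edges of correlation $\rho$.

Under the first prior, each hub independently receives $\{\mathsf A,\mathsf P\}$ or $\{\mathsf A,\mathsf B\}$, with equal probability. Under the second, it receives $\{\mathsf P\}$ or $\{\mathsf A,\mathsf A,\mathsf B\}$, with equal probability. Under both, it also receives a Poisson number, of mean $p^{-0.3}$, of extra branches $\mathsf A$. All branch nodes are labelled in uniformly random order, and $N$ is now their histogram.

With probability $1-o(1)$, there are $o(p)$ extra branches and no hub has more than three. The maximum degree is then at most $7$.

The number of branch nodes has the same law under both priors. Apart from the extra branches, a hub and its branches contribute to $\zeta$ an average of $(4+3)/2$ under the first prior and $(2+6)/2$ under the second. The limits of $\zeta/p$ therefore differ by $1/(2b)$.

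Write $\mathsf A_i,\mathsf B_i,\mathsf P_i$ for the conditional laws of the histograms of these branches at hub $i$. The two laws at that hub, without the extra branches, differ by
$$\tfrac12(\mathsf A_i\mathsf P_i+\mathsf A_i\mathsf B_i)-\tfrac12(\mathsf P_i+\mathsf A_i^2\mathsf B_i)=\tfrac12(\mathsf A_i-1)(\mathsf P_i-\mathsf A_i\mathsf B_i).$$

The measure $\mathsf A_i-1$ is an average of the measures $\delta_y-1$. The two columns of $\mathsf P$ have the same marginal laws as those of $\mathsf A$ and $\mathsf B$. Hence $\mathsf P_i-\mathsf A_i\mathsf B_i$ is a linear combination of the measures $(\delta_y-1)(\delta_{y'}-1)$, with coefficients of total absolute value at most $2$.

The proof of (12) requires only $c<1/C$, which holds for $c=1/25$. On $\mathcal G$, the extra branches supply a factor $\tilde\Pi^3$, where $\tilde\Pi$ is defined like $\Pi$ with $\tilde\mu:=p^{-0.3}\mu$ in place of $\mu$. The density formula for $\tilde\Pi\delta_y$ and the Cauchy-Schwarz inequality give $\|\tilde\Pi(\delta_y-1)\|\le(2^n/\tilde\mu)^{1/2}$.

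Now change the prior at one hub at a time. On $\mathcal G$, the two conditional laws of $N$ differ in norm by at most
$$p\,(2^n/\tilde\mu)^{3/2}\le p^{-0.05+0.06\log2+o(1)}\to0 .$$
The argument used for Thm. 2 completes the proof. ∎
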